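# A Subquadratic Algorithm for the Maximum Inscribed Ball Problem for Integer Points in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum inscribed ball of $m$ points in space is classically read off their Delaunay triangulation, which can have quadratic size. For points with integer coordinates of modulus at most $U$, we give a randomized real-RAM algorithm that finds the exact global solution in expected time $m^{33/17+\varepsilon}\,2^{O(\sqrt{\log U})}$. The center is confined either to a given box or to the convex hull of non-coplanar contact points. The algorithm rests on a structure theorem: such a point set has at most $m^{3/2}\,2^{O(\sqrt{\log U})}$ pairwise edge-disjoint Delaunay triangles. An example shows that the exponent $3/2$ is best possible.

**Keywords:** maximum inscribed, largest empty ball, coordinate measuring, Delaunay triangulation, global optimization.

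## 1. Introduction

A coordinate measuring machine records a spherical part as a large set of points with fixed resolution. Tolerance standards then ask for the minimum circumscribed ball, the maximum inscribed ball or the minimum zone of these points. Gläser, Grossmann and Lunze [10] solve the first task, which is convex, by a finitely terminating descent method. They note that in non-convex fitting one settles for local solutions, and they call for new algorithms for all three tasks on very large data sets.

This paper treats the maximum inscribed ball, also known as the largest empty ball. In the plane it can be found in time $O(m\log m)$ [15]. In space one computes the Delaunay triangulation in time $O(m^2)$ [6] and inspects every tetrahedron. Already the points $(i,i^2,i^3)$ have quadratically many Delaunay tetrahedra, and the objective can have quadratically many local maxima [7]. Erickson [9] bounds the size of the triangulation by the cube of the ratio of largest to smallest distance, which helps only when that ratio is below $m^{2/3}$. To our knowledge, no exact algorithm with worst-case time $O(m^{2-c})$, $c>0$, was known, even for polynomially bounded integer coordinates.

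For such coordinates we obtain expected time $O(m^{1.942})$. The reason is that a nearly quadratic Delaunay triangulation of such points consists almost entirely of grids, in which every edge of one path forms a tetrahedron with every edge of another. These grids can be found, verified and searched without being listed.

The grids come from a bound on the number of edge-disjoint Delaunay triangles. Kalai asked how many triangles on $m$ points in space can pairwise meet in at most a common vertex. Károlyi and Solymosi [11] constructed $\Omega(m^{3/2})$ such triangles, and Nevo, Santos and Wilson [13] reached the same order in a related construction of 4-polytopes. We show that $3/2$ is the exact exponent for Delaunay triangles with polynomially bounded integer coordinates.

As in [9], the proof starts from well-separated clusters [4]. The triangles between three clusters are then stacked along a line. A line can meet quadratically many Delaunay triangles [14], so the main work is to control how often their vertices recur.

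## 2. Problem definition

Let $S=\{p^1,\dots,p^m\}\subset\mathbb Z^3\cap[-U,U]^3$ consist of distinct points, with $U\ge2$. We write $\Gamma$ for any factor of the form $2^{O(\sqrt{\log U})}$. It absorbs powers of $\log U$ and $\log m$. Put

$$F(x):=\min_i|x-p^i|,\qquad I_0(x):=\{i:|x-p^i|=F(x)\}.$$

Since $F$ is unbounded, the center must be confined. For a given closed box $K$ we consider

$$F(x)\to\max!\quad\text{subject to}\quad x\in K. \tag{1}$$

We also consider the version in which the ball is held by its contact points:

$$F(x)\to\max!\quad\text{subject to}\quad x\in\operatorname{conv}\{p^i\}_{i\in I_0(x)},\quad \{p^i\}_{i\in I_0(x)}\text{ not coplanar}. \tag{2}$$

Every local maximizer of $F$ is feasible for (2). Time is measured on a real RAM with the usual unit-cost operations on polynomials of bounded degree.

**Theorem 1.** *For every $\varepsilon>0$, problems (1) and (2) for $m$ points of $\mathbb Z^3\cap[-U,U]^3$ can be solved exactly in expected time $O(m^{33/17+\varepsilon}\,\Gamma)$. The answer is always correct.*

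Three points of a finite set form a *Delaunay triangle* if they lie on the boundary of a closed ball that contains no other point of the set. We call this ball a *witness*.

**Theorem 2.** *A set of $m$ points of $\mathbb Z^3\cap[-U,U]^3$ has at most $m^{3/2}\,\Gamma$ pairwise edge-disjoint Delaunay triangles.*

Call a number *tame* if it arises from integers of modulus at most $U$ by a bounded number of arithmetic operations and square roots. A non-zero tame number has modulus at least $U^{-O(1)}$ [3].

### Three clusters

We first prove Theorem 2 in a normalized situation. Write $x=(\bar x,x_3)\in\mathbb R^2\times\mathbb R$, and let $e_1,e_2,e_3\in\mathbb R^2$ be tame unit vectors at mutual angles $120^\circ$. Let $k\ge2$ be an integer and $\eta:=c_0/k$, where $c_0$ is a small absolute constant. Assume the following.

- For $i=1,2,3$, the finite *cluster* $S_i$ has tame coordinates and lies within distance $\eta$ of $(e_i,0)$.
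- $\mathcal T$ is a family of pairwise edge-disjoint Delaunay triangles of $S_1\cup S_2\cup S_3$.
- Each of them is *rainbow*, meaning that it has one vertex in each cluster, and has a witness whose center has third coordinate in $(-2,2)$.

For $t\in[-2,2]$ consider the linear program over affine functions $L:\mathbb R^2\to\mathbb R$,

$$L(0)\to\max!\quad\text{subject to}\quad L(\bar s)\le|s|^2-2ts_3,\quad s\in S_1\cup S_2\cup S_3 .$$

The origin is interior to the projection of every rainbow triple. Hence a feasible $L$ that is tight at a rainbow triple is the unique optimum. The origin lies outside the convex hull of any two projected clusters, so an optimum is tight at some rainbow triple. It follows that the optimum $L_t$ is unique, continuous and piecewise affine in $t$.

Call $t$ *ordinary* if it is neither a breakpoint nor $\pm2$. Put

$$g_t(s):=|s|^2-2ts_3-L_t(\bar s)\ge0,\qquad P_t:=-\tfrac12\,\partial_tL_t .$$

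Then $\partial_tg_t(s)=2(P_t(\bar s)-s_3)$. At an ordinary time this derivative vanishes for every tight point, so the tight points lie on the graph of $P_t$. A tight rainbow triple shows that $\nabla L_t$ and all coefficients of $P_t$ are $O(\eta)$.

At a breakpoint $t$, choose a rainbow triple $s^1,s^2,s^3$ that is tight just before $t$. Let $\mu_i(t)$ be the jump of $P_t(\bar s^i)$. These jumps are tame and not all zero. They are non-negative because $g_t(s^i)$ stays non-negative. Regard each $\mu_i$ as a measure on the time axis, and call $\mu:=\mu_1+\mu_2+\mu_3$ the *mass*.

The barycentric coordinates of a projected rainbow triple are $(1+2\langle e_i,\cdot\rangle)/3$, up to $O(\eta)$ in each coefficient. For an interval $J=[t',t'']$ with ordinary ends we therefore have, coefficientwise,

$$P_{t''}-P_{t'}=\sum_{i=1}^3\mu_i(J)\,\frac{1+2\langle e_i,\cdot\rangle}{3}+O(\eta\,\mu(J)). \tag{3}$$

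Evaluation at $0$ shows that the total mass is $O(\eta)$, hence at most $1$.

**Lemma 1.** *If a point $s\in S_i$ is tight at both ordinary ends of $J$, then $\mu_i(J)=O(\eta\,\mu(J))$.*

**Proof.** Evaluate (3) at $\bar s$. The left side is $0$ and the right side is $\mu_i(J)+O(\eta\,\mu(J))$. □

The *time* of a triangle of $\mathcal T$ is the third coordinate of the center of its witness. At that time $g_t$ is the power function of the witness, so exactly the three vertices are tight. Thus these times are ordinary, and any two of them are separated by a breakpoint.

Let $|\mathcal T|\ge2$, let $t_0$ be the earliest time, and let $V>0$ be the mass of the interval spanned by all the times. For $1\le j\le k+1$, *window* $j$ consists of the triangles whose time $t$ satisfies

$$(j-1)V/k\le\mu([t_0,t])<jV/k .$$

A point *occurs* in a window if it is a vertex of one of its triangles. An occurrence of $s$ in window $j$ is *persistent* if there are six windows later than $j$, and a point $s'\ne s$ of the same cluster, such that $s$ and $s'$ both occur in all six.

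**Lemma 2.** *No window has persistent occurrences from two different clusters.*

**Proof.** Suppose that window $j$ has them. Rename the clusters so that they are $s\in S_1$, with partner $s'$ and windows $j_1<\dots<j_6$, and $u\in S_2$, whose sixth window is not earlier than $j_6$. Let $J$ be the time interval spanned by the windows $j_1,\dots,j_5$. Both $s$ and $u$ are tight before and after $J$. By Lemma 1,

$$\mu_1(J)+\mu_2(J)=O(\eta V). \tag{4}$$

Put $d:=(s-s')/|s-s'|$ and

$$D(t):=\frac{g_t(s)-g_t(s')}{2|s-s'|}=\tfrac12\big\langle d,\;s+s'-(\nabla L_t,2t)\big\rangle .$$

At ordinary times $D'(t)=\langle\nabla P_t,\bar d\rangle-d_3$. Since both points occur in window $j_h$, the function $D$ has a zero $z_h$ in the time span of that window. We have $z_1<\dots<z_5$.

Between two zeros, $D'$ takes both a non-negative and a non-positive value. Hence $d_3=O(\eta)$. The equation $D(z_1)=0$ then gives $\langle\bar d,e_1\rangle=O(\eta)$, and so $|\langle\bar d,e_3\rangle|=\sqrt3/2+O(\eta)$. Replacing $(d,D)$ by $(-d,-D)$ if necessary, we may assume $\langle\bar d,e_3\rangle\ge3/4$.

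Choose ordinary times $t'\in(z_1,z_2)$ and $t''\in(z_4,z_5)$ with $D'(t')\ge0\ge D'(t'')$. Since $j_4\ge j_2+2$, we have $\mu([t',t''])\ge V/k$. Now (3) and (4) yield

$$D'(t'')-D'(t')\ge\frac23\cdot\frac34\cdot\frac Vk-O(\eta V).$$

The right side is positive for small $c_0$, which is a contradiction. □

**Lemma 3.** $|\mathcal T|\le(k+1)^{7/2}\,21^{1+O(\log U/\log k)}\sqrt{|S_1||S_2||S_3|}$.

**Proof.** Let $n_i$ be the number of points of $S_i$ used by $\mathcal T$, and put $f(\mathcal T):=\sqrt{n_1n_2n_3}$.

Suppose first that some $n_i$, say $n_1$, is less than $(k+1)^7$. Two vertices determine a triangle of $\mathcal T$. Hence

$$|\mathcal T|\le n_1\min\{n_2,n_3\}\le(k+1)^{7/2}f(\mathcal T). \tag{5}$$

Otherwise split $\mathcal T$ into its windows $\mathcal T_j$. Let $r_i(j)$ count the non-persistent occurrences of $S_i$ in window $j$. At most $6n_i$ occurrences are among the last six of their point. Any other non-persistent occurrence belongs to a point that is determined, within its cluster, by six windows. Therefore

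$$\sum_jr_i(j)\le6n_i+(k+1)^7\le7n_i .$$

By Lemma 2, each window has two clusters all of whose occurrences are non-persistent. Writing $\{i,i',i''\}=\{1,2,3\}$ and using the Cauchy–Schwarz inequality, we get

$$\sum_jf(\mathcal T_j)\le\sum_{i=1}^3\sqrt{n_i}\sum_j\sqrt{r_{i'}(j)\,r_{i''}(j)}\le21\,f(\mathcal T).$$

Repeat the argument within each window, keeping the same $L_t$ and $\mu$. Each split divides $V$ by at least $k$. Initially $V\le1$, and a positive $V$ is at least $U^{-O(1)}$ by tameness. So every branch reaches case (5) after $1+O(\log U/\log k)$ splits. □

**Proof of Theorem 2.** Let $\theta$ be a sufficiently small constant multiple of $\eta$. We sort a given family of edge-disjoint Delaunay triangles into classes.

Label each triangle $abc$ so that $ab$ is a shortest edge. Let $\ell$ be the power of two with $\ell\le|a-b|<2\ell$. In the lattice of half-open cubes of side $\theta\ell$, let $A$ and $B$ be the cubes containing $a$ and $b$, and let $o$ be the center of $A$. Let $\varphi$ be the map $x\mapsto(x-o)/\ell$ followed by inverse stereographic projection to the unit sphere $\mathbb S^3\subset\mathbb R^4$. Fix a partition of $\mathbb S^3$ into $O(\theta^{-3})$ parts of diameter at most $\theta$. Let $C$ be the preimage of the part containing $\varphi(c)$. The *class* of the triangle is $(\ell,A,B,C)$.

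There are $O(\log U)$ values of $\ell$, and each cube has $O(\theta^{-3})$ possible partner cubes. From $\sqrt{\alpha\beta}\le\alpha+\beta$ we obtain

$$\sum_{\text{classes}}\sqrt{|S\cap A|\,|S\cap B|\,|S\cap C|}=O(\theta^{-6}m^{3/2}\log U). \tag{6}$$

Fix a class and one of its triangles $abc$. All its sides have length at least $\ell$, and $a,b$ are within $3\ell$ of $o$. So the mutual distances of $\varphi(a),\varphi(b),\varphi(c)$ exceed an absolute constant.

Choose a Möbius map $\psi:\mathbb R^3\cup\{\infty\}\to\mathbb S^3$ that takes $a,b,c$ to the points $(e_i,0,0)$. It can be composed of two inversions, a similarity and inverse stereographic projection in such a way that $\psi(S)$ is tame. Möbius maps of $\mathbb S^3$ between uniformly separated triples form a compact family. Hence $\psi\circ\varphi^{-1}$ is Lipschitz with an absolute constant, and $\psi(A),\psi(B),\psi(C)$ lie within $O(\theta)$ of the points $(e_i,0,0)$.

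The witness of any triangle of the class is mapped to a cap $\{y:\langle n,y\rangle\ge\delta\}$ with $|n|=1$. Its boundary passes within $O(\theta)$ of the three points $(e_i,0,0)$. This forces $n_1,n_2,\delta=O(\theta)$. One of the four rotations of the last two coordinates by multiples of $90^\circ$ achieves $n_4\le-|n_3|$. Split the class into four subclasses accordingly, and apply the rotation.

Stereographic projection from $(0,0,0,1)$ now turns the cap into a ball. Its center has third coordinate $n_3/(\delta-n_4)\in(-2,2)$. So each subclass satisfies the assumptions of Lemma 3, with the images of $S\cap A$, $S\cap B$ and $S\cap C$ as clusters. Sum by (6) and take $k=\lceil2^{\sqrt{\log U}}\rceil$. □

### Grids

Assume now that $S$ is in *general position*: no four points are coplanar and no five are cospherical. The Delaunay triangulation is then unique. It has $O(m^2)$ tetrahedra and $O(m)$ hull triangles. The *degree* of an edge is the number of tetrahedra containing it.

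A *grid* is a pair of sequences $(a_i)$, $(b_j)$ of data points, all distinct. Its *cells* are the tetrahedra $T_{ij}:=\{a_i,a_{i+1},b_j,b_{j+1}\}$. The grid is *Delaunay* if all its cells are.

**Lemma 4.** *Let $S$ be in general position and let $w\ge1$ be an integer. All but $m^{3/2}w^2\,\Gamma$ Delaunay tetrahedra are the cell $T_{00}$ of a Delaunay grid $(a_{-w},\dots,a_{w+1})$, $(b_{-w},\dots,b_{w+1})$.*

**Proof.** Take a maximal family of edge-disjoint Delaunay triangles and call their edges *special*. Every Delaunay triangle has a special edge. Let $N$ be $m$ plus the number of special edges. By Theorem 2, $N\le m^{3/2}\Gamma$.

A triangle with two special edges meeting at $v$ gives an edge of the link of $v$ between two special neighbors of $v$. Links are planar graphs, so there are at most $6N$ such triangles. Call a tetrahedron *regular* if each of its triangles is interior and has exactly one special edge. All but $O(N)$ tetrahedra are regular. A regular tetrahedron has exactly two special edges, and they are opposite.

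Call a non-special edge $ab$ *clean* if all tetrahedra containing it are regular. All but $O(N)$ edges are clean. The link of a clean edge is a cycle whose vertices are joined by special edges alternately to $a$ and to $b$. Its degree is therefore even.

Let $E_4$ and $E_6$ count the clean edges of degree $4$ and of degree at least $6$. Let $f_1$ and $f_3$ count all edges and all tetrahedra. Euler's relation gives $f_3\le f_1$. Since a regular tetrahedron has four non-special edges,

$$4E_4+6E_6\le4f_3\le4f_1\le4E_4+4E_6+O(N).$$

Thus $E_6=O(N)$ and $4f_3-4E_4=O(N)$. Call a regular tetrahedron *good* if its four non-special edges are clean and have degree $4$. It follows that all but $O(N)$ tetrahedra are good.

Start from a good $T_{00}$ with special edges $a_0a_1$ and $b_0b_1$. Suppose that the cells with $|i|,|j|\le\rho$ have been constructed and are good, with special edges $a_ia_{i+1}$ and $b_jb_{j+1}$.

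The tetrahedron adjacent to $T_{\rho j}$ across $a_{\rho+1}b_jb_{j+1}$ has a fourth vertex $x_j$. The link of $a_{\rho+1}b_{j+1}$ is a 4-cycle containing the path $b_j,a_\rho,b_{j+2}$. Hence $x_j=x_{j+1}$, and we define $a_{\rho+2}$ as the common value. Extend the other three sides in the same way. At a corner, the link of $a_{\rho+1}b_{\rho+1}$ contains the path $b_{\rho+2},a_\rho,b_\rho,a_{\rho+2}$. It closes to a 4-cycle, so $T_{\rho+1,\rho+1}$ is Delaunay too.

The extension reaches radius $w$ unless a cell that is not good appears earlier. In that case $T_{00}$ can be reached from some tetrahedron that is not good by a walk of at most $2w$ steps through good tetrahedra, going straight except for at most one turn. Here going straight means entering and leaving through the two triangles of the same special edge. There are $O(Nw^2)$ such walks.

Finally, the $a_i$ run without backtracking along the link of $b_0b_1$, and the $b_j$ run along the link of $a_0a_1$. All these points are distinct unless one of the two special edges has degree at most $2w+1$. This excludes $O(Nw)$ further tetrahedra. □

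## 3. Algorithm

We use three known results. Throughout, $\varepsilon>0$ is an arbitrarily small constant.

- **(A)** [5, 12] Given $n$ halfspaces in $\mathbb R^d$, with $d$ fixed, any sequence of $q$ membership or ray-shooting queries in their intersection takes total time $O\big((n+q+(nq)^{1-1/(\lfloor d/2\rfloor+1)})\,n^\varepsilon\big)$.
- **(B)** [1] Given two sets of at most $w$ points in $\mathbb R^6$ and a semialgebraic relation of bounded complexity, one can find a related pair, or decide that none exists, in expected time $O(w^{12/7+\varepsilon})$.
- **(C)** [2] A Euclidean minimum spanning tree in $\mathbb R^3$ can be found in expected time $O(m^{4/3+\varepsilon})$.

A minimum spanning tree has bounded degree, and the closed ball having one of its edges as diameter contains no third point.

**Degenerate data.** Following [8], replace $p^i$ by $p^i+\xi\,(i,i^2,i^3)$. The orientation and in-sphere determinants become polynomials in $\xi$ with integer coefficients of size $U^{O(1)}$. Their leading coefficients are a Vandermonde determinant and a sum of two generalized Vandermonde determinants of equal sign. So all these determinants have constant non-zero sign on an interval $(0,\xi_0]$ with $\xi_0=U^{-O(1)}$. We triangulate the perturbed points. After scaling they have integer coordinates of size $U^{O(1)}$, which preserves the form of $\Gamma$.

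Now let $\xi\to0$. The tetrahedra that do not become flat cover $\operatorname{conv}S$ when this set is three-dimensional, and their open circumballs contain no point of $S$. Hence each three-dimensional Delaunay cell of $S$ is the union of those tetrahedra that share its circumball. In particular, their circumcenters are exactly the Voronoi vertices of $S$. Such a vertex is feasible for (2) exactly when it lies in one of its own tetrahedra.

**Candidates.** Let $R\subset S$ be a sample. A *candidate* is a grid $(a_0,\dots,a_p)$, $(b_0,\dots,b_q)$ with $3\le p,q\le2w+1$ such that

- its points in $R$ are exactly $a_0,a_p,b_0,b_q$, and
- every cell containing one of these four points is Delaunay.

Those cells form the *frame*, and the remaining cells are *inner*. A triangle shared by an inner cell and a frame cell is a *gate*. A candidate *passes* if it satisfies two tests.

- **(T1)** All quadruples $(a_i,a_{i+1},b_j,b_{j+1})$ have the same orientation.
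- **(T2)** The open circumball of each cell $T_{ij}$ contains none of $a_{i-1},a_{i+2},b_{j-1},b_{j+2}$, where these are defined, and no spanning-tree neighbor of a vertex of $T_{ij}$.

**Algorithm 1: Maximum Inscribed Ball**

1. Perturb $S$ and compute a minimum spanning tree. Set $w:=\lceil m^{7/34}\rceil$.
2. Put each point into $R$ independently with probability $\pi:=\min\{1,2\ln m/w\}$. List all Delaunay tetrahedra with a vertex in $R$.
3. Find all candidates.
4. Accept each candidate that passes, unless it shares a gate with one accepted before.
5. Starting from the listed tetrahedra, list all Delaunay tetrahedra reachable across triangles other than gates of accepted candidates. If $R$ is empty, start from any Delaunay tetrahedron.
6. In the original coordinates, find the best feasible circumcenter among the listed tetrahedra and the cells of the accepted candidates. For (1), compare it with the best point of $\partial K$.

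**Lemma 5.** *A candidate passes if and only if it is Delaunay.*

**Proof.** Test (T1) says that adjacent cells lie on opposite sides of their common triangle. So a Delaunay candidate passes.

Conversely, suppose that the candidate passes. As an abstract complex, its inner cells form the join of two paths, which is a 3-ball bounded by the gates. The gates are Delaunay triangles and the points of the grid are distinct. Hence the gates form an embedded 2-sphere in the Delaunay complex.

By (T1), the number of inner cells covering a generic point changes only across a gate, and there by one. It is zero far away. So the inner cells tile the region $\Omega$ enclosed by the gates, and the frame cell at each gate lies outside $\Omega$.

Replace the Delaunay tetrahedra in $\Omega$ by the inner cells. This gives a tiling of $\operatorname{conv}S$ in which each interior triangle is shared by two tiles. By (T2), the tiling is locally Delaunay at each such triangle. Its piecewise affine lift to the paraboloid is therefore convex. Thus the tiling is the Delaunay triangulation of its vertex set $S'\subset S$.

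Suppose $S'\ne S$, and choose a tree edge $vs$ with $v\in S'$ and $s\notin S'$. Its midpoint is interior to the Voronoi cell of $v$ with respect to $S'$. So the affine function $x\mapsto|x-s|^2-|x-v|^2$ takes a negative value on that cell. It does not decrease along unbounded directions of the cell, because $s\in\operatorname{conv}S'$. Hence it is negative at a vertex of the cell.

This means that $s$ lies in the open circumball of a tile with vertex $v$. That tile is not Delaunay for $S$, so it is an inner cell, contrary to (T2). Therefore $S'=S$. □

**Lemma 6.** *After step 5, every Delaunay tetrahedron is either listed or an inner cell of exactly one accepted candidate. The expected number listed in step 5 is at most $m^{3/2}w^2\,\Gamma$.*

**Proof.** Delete the tetrahedra of step 2 from the connected adjacency graph of all Delaunay tetrahedra. By Lemma 5, the inner cells of a passing candidate form a connected component of the remainder, bounded by its gates. Two passing candidates share a gate exactly when they give the same component. Step 5 visits all other components.

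Let $T$ be the central cell of a grid as in Lemma 4. Each of the four tails $a_{-w},\dots,a_{-1}$, and so on, has $w$ distinct points. With probability at least $1-4(1-\pi)^w\ge1-4m^{-2}$, all four tails meet $R$. In that event, either $T$ has a vertex in $R$, or cutting the tails at their first sampled points gives a Delaunay candidate with inner cell $T$. In both cases $T$ is not listed in step 5. The bound now follows from Lemma 4. □

**Proof of Theorem 1.** On each Voronoi cell $F$ is convex. So (1) has a solution at a Voronoi vertex or on $\partial K$. Every feasible point of (2) is a Voronoi vertex. Correctness follows from Lemma 6 and the treatment of degenerate data, including the case that (2) is infeasible. It remains to bound the expected time.

*Steps 1 and 2.* The tree is computed by (C). One Voronoi cell is an intersection of halfspaces in $\mathbb R^3$ and costs $O(m\log m)$. Step 2 therefore takes $O(\pi m^2\log m)$.

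*Step 3.* A candidate is determined by its ordered corner cell $(a_0,a_1,b_0,b_1)$. Indeed, its sequences are obtained by rotating about $b_0b_1$ and $a_0a_1$ until a sampled point appears. The expected number of tetrahedra with two sampled vertices is $O(\pi^2m^2)$. For each of them, constructing the sequences and checking the frame takes $O(w)$ look-ups in the list from step 2.

*Step 4.* Each condition of (T1) and (T2) prescribes the sign of a determinant of order $4$ or $5$. Its rows split into two groups, one depending on $i$ and one on $j$, with $O(w)$ possibilities for each group. By Laplace expansion, the determinant is a scalar product of two corresponding vectors in dimension at most $10$. By (A), one candidate costs $O(w^{5/3+\varepsilon})$.

*Step 5.* Crossing a triangle is one ray-shooting query in the lifted Voronoi polyhedron in $\mathbb R^4$. We make the query only if the triangle is not a gate of an accepted candidate and has no second listed tetrahedron. Each query then finds a new tetrahedron or a hull triangle. By Lemma 6, (A) and concavity, the expected cost is

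$$O\big((m^{5/3}w^{4/3}+m^{3/2}w^2)\,m^\varepsilon\,\Gamma\big).$$

*Step 6.* Listed tetrahedra are inspected directly. A cell of a candidate is a pair of points $(a_i,a_{i+1})$ and $(b_j,b_{j+1})$ of $\mathbb R^6$. Consider the condition that the cell is not flat, that its squared circumradius exceeds a given value, and that its circumcenter lies in $K$ for (1), or in the cell for (2). This condition is semialgebraic of bounded complexity. Squared circumradii are fractions of integers of size $U^{O(1)}$. So $O(\log U)$ bisection steps with (B) find the best cell exactly. On each face of $K$ the Voronoi diagram is a planar power diagram, so $\partial K$ takes time $O(m\log m)$.

Altogether the expected time is

$$O\big((m^2w^{-2/7}+m^{5/3}w^{4/3}+m^{3/2}w^2)\,m^\varepsilon\,\Gamma\big).$$

For $w=\lceil m^{7/34}\rceil$, the first two terms are $O(m^{33/17})$ and the third is smaller. □

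## 4. An extremal example

**Theorem 3.** *For every sufficiently large $q$ there are $3q^2$ points with integer coordinates of size $q^{O(1)}$ that have $q^3$ pairwise edge-disjoint Delaunay triangles.*

**Proof.** Let $i,j,k$ range over $\{1,\dots,q\}$. Put $\Lambda:=q^{10}$, $v_j:=j/(4q)$ and $t_{ij}:=i+v_j$. Define

$$a_{jk}:=\Big(k+\frac{v_j^2}{\Lambda},\,0,\,\frac{v_j^4}{\Lambda}\Big),\qquad b_{ik}:=\Big(k+\frac12,\,2i,\,i^2\Big),\qquad c_{ij}:=\big(\Lambda,\,8\Lambda^2t_{ij},\,4\Lambda^2t_{ij}^2\big).$$

Any two vertices of the triangle $a_{jk}b_{ik}c_{ij}$ determine $(i,j,k)$. So these $q^3$ triangles are edge-disjoint.

Fix $(i,j,k)$, write $t=t_{ij}$, and put

$$Q(y):=4t^2(y-k)^2-2v_j^2(y-k)+v_j^4/\Lambda,\qquad \sigma(x):=Q(x_1)-tx_2+x_3 .$$

Substitution gives

$$\begin{aligned}\sigma(a_{j'k})&=(v_j^2-v_{j'}^2)^2/\Lambda+O(q^2/\Lambda^2),\\ \sigma(b_{i'k})&=(t-i')^2-v_j^2+O(1/\Lambda),\\ \sigma(c_{i'j'})&=4\Lambda^2(t-t_{i'j'})^2+O(q^3\Lambda).\end{aligned}$$

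It also gives $\sigma\ge v_j^2\ge1/(16q^2)$ at all $a_{j'k'}$ and $b_{i'k'}$ with $k'\ne k$. The displayed main terms vanish at the three chosen vertices. Elsewhere they are $\Omega(q^{-4}/\Lambda)$, $\Omega(1)$ and $\Omega(\Lambda^2/q^2)$, respectively.

Subtract from $Q$ the quadratic in $x_1$ that interpolates $\sigma$ at the three vertices. By Newton's interpolation formula, this correction is $O(q^3/\Lambda^2)$ at the points $a_{j'k}$. It is $O(q^5/\Lambda)$ at all other $a$- and $b$-points, and $O(q^3\Lambda)$ at the $c$-points. Afterwards $\sigma$ vanishes at the three vertices and is at least $q^{-O(1)}$ at all other points. Moreover $Q(y)=Xy^2+Yy+Z$ with $X\ge3$.

Now map every point $x$ to $(x_1,\lambda x_2,\lambda^2x_3)$, where $\lambda=q^{-C}$ for a large integer $C$. At the image of $x$, the function

$$h(y):=X|y|^2+Yy_1+Z-ty_2/\lambda+y_3/\lambda^2$$

has the value $\sigma(x)+O(\lambda^2q^{O(1)})$. The three zeros can be restored by changing $X,Y,Z$ by $O(\lambda^2q^{O(1)})$, since the linear system is a small perturbation of a Vandermonde system whose inverse has norm $q^{O(1)}$. These exponents do not depend on $C$. For large $C$ all other values stay positive, and $\{h\le0\}$ is a witness. Clearing denominators gives integer coordinates of size $q^{O(1)}$. □

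## 5. Conclusions

For polynomially bounded integer coordinates, the maximum inscribed ball in the forms (1) and (2) can be found exactly in subquadratic expected time. No assumption on the shape of the data is needed. Within the same bound one can decide whether congruent balls around the data points cover a box and, in general position, count the Delaunay tetrahedra.

The exponent $3/2$ of the structure theorem is sharp, but we do not claim this for the exponent $33/17$. The algorithm has not been implemented, and its constants are large. Our proofs do not cover arbitrary real coordinates, optimization over the whole convex hull of the data including its boundary, or the minimum zone problem for the ball.
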